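# A moment approach to the risk of the wavelet-Fisz spectrum estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Fryzlewicz, Nason and von Sachs that the wavelet-Fisz estimator of a spectral density has mean-square risk $O((\log N/N)^{2m/(2m+1)})$ over balls of $B^m_{p,q}$ with $m,p\ge1$. As in their work, the spectrum is bounded away from zero, the cumulants of the process are summable with bounds of factorial type, the taper has bounded variation, and the wavelets are smooth and localised. Resolution levels up to order $N^{1-\delta}$ are retained, with $0<\delta\le1/3$.

The original argument establishes strong asymptotic normality of the empirical coefficients and of the thresholds, and then transfers the risk through an auxiliary estimator. We replace these steps by a bound on one moment, of order $\log N$, and a deterministic inequality. All probabilistic estimates are proved here. The proof also yields an oracle inequality, and it does not need the assumption that the spectrum has finite total variation.

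*Key words:* spectral density estimation, wavelet-Fisz, tapered periodogram, cumulants, oracle inequality, Besov spaces.

## 1 Introduction

Wavelet thresholding, due to Donoho and Johnstone (1994), is a natural way to smooth a periodogram when the spectrum has peaks or cusps. The noise level of a periodogram is, however, proportional to the unknown spectrum, so the thresholds must themselves be estimated. Neumann (1996) did this with a pilot kernel estimate. Fryzlewicz, Nason and von Sachs (2008), henceforth FNvS, used local averages of the periodogram instead. Their main result, Theorem 3.1, states that the resulting wavelet-Fisz estimator attains the minimax rate over Besov balls up to a logarithmic factor.

The proof in FNvS rests on four results of Neumann (1996), his Proposition 3.1 and Theorems 4.1, 5.1 and 6.1, and on a lemma of Dahlhaus (1983). Behind these lie the cumulant bounds of Rudzkis (1978) and the large deviation theorem of Rudzkis, Saulis and Statulevičius (1978). Döring, Jansen and Schubert (2022) give a full account of the latter, whose proof is long.

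We know of no other proof of the theorem. Fryzlewicz (2008) treats wavelet-Fisz estimation for independent observations. Bigot et al. (2009) use concentration inequalities for the periodogram, but for Gaussian processes, with larger thresholds and a different loss.

In this paper we prove the theorem directly, for the same estimator and the same threshold constant. We use no normal approximation, no tail bound for the random thresholds and no comparison with a second estimator. Beyond elementary analysis, we quote only the algebraic identities for cumulants and textbook properties of Besov spaces.

Several ingredients have antecedents.

- Lemma A.1 is a bound of Rudzkis' type. We prove it by summing along a spanning tree, a standard device for cumulants (see e.g. Féray, 2018).
- Lemma A.2 truncates the cumulant series, an idea that underlies the inequality of Bentkus and Rudzkis (1980).
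- The bias bound in Lemma A.3 is a tapered analogue of Proposition 1 of Comte (2001).
- Setting aside the few locations where the spectrum varies quickly, or where a wavelet meets its mirror image, follows Neumann (1996) and FNvS.
- Lemma A.5 is a variant of familiar deterministic bounds for thresholding, such as that of Delyon and Juditsky (1996). For oracle inequalities with random thresholds, see Reynaud-Bouret and Rivoirard (2010).

Our contribution is to reduce the theorem to a single moment bound, and to obtain the bias and the sharp variance constant from a single commutator estimate.

Section 2 gives the assumptions and the idea of the argument. Section 3 defines the estimator and states the results, which are proved in the Appendix.

## 2 Set-up and motivation

### 2.1 Problem set-up

Functions of frequency are $2\pi$-periodic, and their integrals and norms are taken over $[-\pi,\pi]$. We write
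$$g[u]=\frac1{2\pi}\int g(\omega)e^{-iu\omega}\,d\omega,\qquad u\in\mathbb Z,$$
for the Fourier coefficients of $g$.

The data $X_1,\dots,X_N$ come from a real, centred, second-order stationary process with spectral density $f$. Thus $f$ is even and $\operatorname{cov}(X_s,X_t)=2\pi f[s-t]$.

**Assumption 2.1** *There is a constant $\mu>0$ such that $f\ge\mu$.*

**Assumption 2.2** *There are constants $K>0$ and $\gamma\ge0$ such that, for every $k\ge2$,*
$$\sup_{t_1\ge1}\ \sum_{t_2,\dots,t_k\ge1}|\operatorname{cum}(X_{t_1},\dots,X_{t_k})|\le K_k:=K^k(k!)^{1+\gamma}.$$

The case $k=2$ shows that $f$ is continuous and bounded by $K_2/2\pi$. FNvS also require $f$ to have finite total variation, which we shall not need.

**Assumption 2.3** *The taper $h:[0,1]\to\mathbb R$ has bounded variation, and $\int_0^1h^2>0$.*

Put $h_t=h(t/N)$ for $1\le t\le N$, and $h_t=0$ for all other integers $t$. Let $H_k^{(N)}=\sum_th_t^k$ and $H_k=\int_0^1h^k$, so that $H_k^{(N)}/N\to H_k$. The tapered periodogram is
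$$I_N(\omega)=\frac1{2\pi H_2^{(N)}}\Big|\sum_{t=1}^Nh_tX_te^{-i\omega t}\Big|^2 .$$

### 2.2 The existing approach

Consider thresholding $M$ coefficients, each with noise variance $\sigma^2$, at the universal level $\sigma\sqrt{2\log M}$. A tail bound of the form $\exp(-cx^2/2\sigma^2)$ allows about $M^{1-c}$ pure noise coefficients to survive. For any fixed $c<1$, this is too many once the smoothness $m$ is large. A proof must therefore recover the Gaussian constant almost exactly.

FNvS achieve this by showing that the ratio of the true tail probability to the Gaussian one tends to one, uniformly over a growing range. They do so for the coefficients, and again for the estimated thresholds.

### 2.3 Motivation for a moment approach

The constant is already visible in one moment. If $Z\sim N(0,\sigma^2)$ and $n$ is even and large, then $(EZ^n)^{1/n}\approx\sigma\sqrt{n/e}$. For $n\approx2\log M$, the universal threshold is about $\sigma\sqrt n$. The ratio of the two is $e^{-1/2}$, and its $n$th power is about $1/M$, which is exactly what is required.

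Working with this moment has two advantages. It involves only cumulants of order $O(\log N)$, whose factorial growth is absorbed by any negative power of $N$. Moreover, its $n$th root is a norm, so the bias and the error in the threshold can be added by the triangle inequality.

## 3 Wavelet-Fisz spectral density estimation

### 3.1 The wavelet basis

**Assumption 3.1** *The functions $\phi$ and $\psi$ generate an orthonormal wavelet basis. For some $r>m\ge1$, they belong to $C^r$, with $\int\phi=1$ and $\int x^l\psi(x)\,dx=0$ for $0\le l\le r$. They are compactly supported or, more generally, decay rapidly together with their derivatives up to order $r$.*

FNvS use compact support throughout, although they do not list it in their assumption.

Let $\psi_{j,k}$, for $j\ge0$ and $0\le k<2^j$, be the $2\pi$-periodisation of $(2^j/2\pi)^{1/2}\psi(2^j\omega/2\pi-k)$. Together with the periodised father wavelet $\phi_0$, these functions form an orthonormal basis of $L_2[-\pi,\pi]$. With $Q(g)=\int gI_N$, the true and empirical coefficients are
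$$\alpha_{j,k}=\int\psi_{j,k}f,\qquad\widetilde\alpha_{j,k}=Q(\psi_{j,k}),\qquad\alpha_0=\int\phi_0f,\qquad\widetilde\alpha_0=Q(\phi_0).$$
Fix $C_0>0$ and $0<\delta<1$, and set $\mathcal J_N=\{(j,k):2^j\le C_0N^{1-\delta}\}$.

### 3.2 The thresholds and the estimator

Let $\kappa=|\psi|/\int|\psi|$, and let $\kappa_{j,k}$ be the periodisation of $(2^j/2\pi)\kappa(2^j\omega/2\pi-k)$. Each $\kappa_{j,k}$ is a probability density. The wavelet-Fisz thresholds are
$$\widehat\lambda_{j,k}=\tau_NQ(\kappa_{j,k}),\qquad\tau_N=c_N\sqrt{2\log\#\mathcal J_N},\qquad c_N^2=\frac{2\pi H_4}{NH_2^2}.$$
Note that $\tau_N^2\asymp\log N/N$. The estimator is
$$\widetilde f=\widetilde\alpha_0\phi_0+\sum_{(j,k)\in\mathcal J_N}\rho(\widetilde\alpha_{j,k},\widehat\lambda_{j,k})\,\psi_{j,k},$$
where $\rho$ is the hard or the soft threshold rule. We use only two properties, which both rules have:
$$|\rho(y,\lambda)-y|\le\lambda,\qquad\rho(y,\lambda)=0\ \text{ if }|y|<\lambda.\tag{1}$$

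### 3.3 Rate of mean-square convergence

Let $B^m_{p,q}(R)$ be the ball of radius $R$ in the periodic Besov space. The following is the main theorem of FNvS.

**Theorem 3.1** *Let $m,p\ge1$, $0<q\le\infty$ and $0<\delta\le1/3$, and let Assumptions 2.3 and 3.1 hold. Then*
$$\sup E\|\widetilde f-f\|_2^2=O\big((\log N/N)^{2m/(2m+1)}\big).$$
*The supremum is over all processes that satisfy Assumptions 2.1 and 2.2 with given $\mu,K,\gamma$ and have $f\in B^m_{p,q}(R)$. The conclusion also holds for any other $\delta\in(0,1)$ for which $\sum_{(j,k)\notin\mathcal J_N}\alpha_{j,k}^2$ is uniformly of this order.*

We deduce it from an oracle inequality.

**Theorem 3.2** *Let Assumptions 2.1, 2.2, 2.3 and 3.1 hold, let $0<\delta<1$, and suppose that*
$$|f[u]|\le L/|u|\qquad(u\ne0).\tag{2}$$
*For every $\zeta\in(0,1]$ there are constants $C$ and $N_0$ such that, for $N\ge N_0$,*
$$E\|\widetilde f-f\|_2^2\le C\Big\{\sum_{(j,k)\in\mathcal J_N}\min(\alpha_{j,k}^2,\tau_N^2)+N^{\zeta-1}\Big\}+\sum_{(j,k)\notin\mathcal J_N}\alpha_{j,k}^2 .$$
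*These constants depend on the process only through $\mu,K,\gamma$ and $L$.*

Condition (2) holds for every function of bounded variation. It also holds uniformly over $B^m_{p,q}(R)$, as shown in Section A.4.

## A Proofs

In Sections A.1–A.3 we work under the hypotheses of Theorem 3.2, with $N$ large and $2^j\le C_0N^{1-\delta}$. Constants $C$ may change from line to line. They, and all $o(1)$ terms, are uniform in $j,k$ and depend on the process only through $\mu,K,\gamma,L$.

Let $n$ be the least even integer with $n\ge2\log\#\mathcal J_N$, so that $c_N\sqrt n=(1+o(1))\tau_N$. For a random variable $Y$, write $\|Y\|_{(n)}=(E|Y|^n)^{1/n}$.

### A.1 Auxiliary results

**Test functions.** Distances between frequencies are measured on the circle. Put $e_{j,k}(\omega)=(1+2^j|\omega-2\pi k2^{-j}|)^{-3}$. Call a real Lipschitz function $g$ a *test function of scale $j$* if, for some $k$,
$$|g|+2^{-j}|g'|\le C2^{j/2}e_{j,k}\quad\text{a.e.}\tag{3}$$
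By Assumption 3.1, $\psi_{j,k}$ and $2^{-j/2}\kappa_{j,k}$ are such functions, and so is $\phi_0$ with $j=0$. Every test function of scale $j$ satisfies
$$\|g\|_1\le C2^{-j/2},\qquad\|g\|_2+2^{-j}\|g'\|_2\le C,\qquad\|g\|_\infty\le C2^{j/2}.$$
Cauchy–Schwarz and Parseval, used as in Carlson's inequality, then give
$$\sum_u|g[u]|\le\Big(\sum_u\frac1{1+4^{-j}u^2}\Big)^{1/2}\Big(\sum_u(1+4^{-j}u^2)|g[u]|^2\Big)^{1/2}\le C2^{j/2}.\tag{4}$$

**The quadratic form.** For bounded $g$, let $T_g=(g[s-t])_{s,t\in\mathbb Z}$. This matrix represents multiplication by $g$, so $T_fT_g=T_{fg}$ and the operator norm of $T_g$ is $\|g\|_\infty$. Let $D=\operatorname{diag}(h_t)$, and let $\|\cdot\|_F$ denote the Frobenius norm.

Since $I_N$ is even, $Q(g)$ depends only on the even part $g^e$ of $g$. Explicitly,
$$Q(g)=\sum_{s,t}A_{st}X_sX_t,\qquad A=DT_{g^e}D/H_2^{(N)}.$$
The matrix $A$ is real and symmetric, and vanishes outside $\{1,\dots,N\}^2$. For a test function of scale $j$, the bound on $\|g\|_1$ and (4) yield
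$$M:=\max_{s,t}|A_{st}|\le\frac{C2^{-j/2}}N,\qquad S:=\max_s\sum_t|A_{st}|\le\frac{C2^{j/2}}N.\tag{5}$$

**Cumulants.** We use the product formula of Leonov and Shiryaev (1959); see Brillinger (1981, Theorem 2.3.2). To a partition $\mathcal P$ of $\{1,\dots,2\ell\}$ attach a multigraph. Its vertices are the blocks, and its $i$th edge, $1\le i\le\ell$, joins the blocks containing $2i-1$ and $2i$. The formula states that
$$\operatorname{cum}(X_{t_1}X_{t_2},\dots,X_{t_{2\ell-1}}X_{t_{2\ell}})=\sum_{\mathcal P\text{ connected}}\ \prod_{B\in\mathcal P}\operatorname{cum}(X_{t_b}:b\in B).\tag{6}$$

**Lemma A.1** *For a test function $g$ of scale $j$ and every $\ell\ge2$,*
$$|\operatorname{cum}_\ell(Q(g)/c_N)|\le(C\ell^{4+2\gamma})^\ell\,(2^j/N)^{(\ell-2)/2}.\tag{7}$$
*Moreover,*
$$\operatorname{var}Q(g)\le2\|2\pi T_fA\|_F^2+C2^{-j}/N.\tag{8}$$

**Proof.** By (6) and multilinearity, $\operatorname{cum}_\ell Q(g)$ is the sum, over connected $\mathcal P$, of
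$$U_{\mathcal P}=\sum_{t_1,\dots,t_{2\ell}=1}^N\ \prod_{i=1}^\ell A_{t_{2i-1}t_{2i}}\prod_{B\in\mathcal P}\operatorname{cum}(X_{t_b}:b\in B).$$
The process is centred, so only partitions without singletons contribute. These have $\nu\le\ell$ blocks.

Take absolute values and choose a rooted spanning tree. Bound each of the $\ell-\nu+1\ge1$ factors of $A$ outside the tree by $M$. Now remove the non-root leaves one at a time. The indices of a leaf $B$ occur only in its own cumulant and in the edge to its parent. Summing over all of them except the one on that edge gives at most $K_{|B|}$, by Assumption 2.2. Summing over the last one gives at most $S$. Finally, the root $B$ gives at most $NK_{|B|}$. Since $M\le S$,
$$|U_{\mathcal P}|\le NM^{\ell-\nu+1}S^{\nu-1}\prod_BK_{|B|}\le NMS^{\ell-1}K^{2\ell}(2\ell)^{2\ell(1+\gamma)}.$$
There are at most $(2\ell)^{2\ell}$ partitions, and (5) gives $NMS^{\ell-1}\le C^\ell c_N^\ell(2^j/N)^{(\ell-2)/2}$. This proves (7).

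For $\ell=2$, three partitions contribute. The two pairings each give $\operatorname{tr}\{(2\pi T_fA)^2\}\le\|2\pi T_fA\|_F^2$. The single block gives at most $NM^2K_4\le C2^{-j}/N$. This proves (8). □

**The moment of order $n$.** Put $\sigma^2(g)=\operatorname{var}Q(g)/c_N^2$. By (7) with $\ell=2$, we have $\sigma(g)\le C$ for all test functions.

**Lemma A.2** *For every test function $g$,*
$$\|Q(g)-EQ(g)\|_{(n)}\le(e^{-1/2}+o(1))\,\tau_N\max\{\sigma(g),\mu\}\le C\tau_N.$$

**Proof.** Let $Y=(Q(g)-EQ(g))/c_N$ and $v=\max\{\sigma(g),\mu\}$. For $3\le\ell\le n$ we have $(\ell-2)/2\ge\ell/6$, so (7) gives
$$|\operatorname{cum}_\ell Y|\le a_N^\ell,\qquad a_N=Cn^{4+2\gamma}N^{-\delta/6}.$$
By the relation between moments and cumulants, $EY^n/n!$ is the coefficient of $z^n$ in $\exp(\sum_{\ell=2}^nz^\ell\operatorname{cum}_\ell Y/\ell!)$. Replace each cumulant by its absolute value. The series then has nonnegative coefficients, so for every $z>0$,
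$$\frac{EY^n}{n!}\le z^{-n}\exp\Big(\frac{v^2z^2}2+\sum_{\ell\ge3}\frac{(a_Nz)^\ell}{\ell!}\Big).$$
Take $z=\sqrt n/v$. As $n=O(\log N)$ and $v\ge\mu$, we have $a_Nz\le1$ for large $N$. Hence
$$EY^n\le n!\,v^nn^{-n/2}e^{n/2+1}.$$
Since $(n!)^{1/n}\sim n/e$, it follows that $\|Y\|_{(n)}\le(1+o(1))\,v\sqrt{n/e}$. Multiplying by $c_N$ completes the proof. □

**Bias and variance.** Both are controlled by the commutator of $T_f$ with the taper.

**Lemma A.3** *We have $\|EI_N-f\|_2^2\le C\log N/N$. For a test function $g$ of scale $j$,*
$$\sigma^2(g)\le\|fg\|_2^2+C\int|g(\omega)g(-\omega)|\,d\omega+C2^{-j}+o(1).$$

**Proof.** Let $\Delta(u)=\sum_t(h_{t+u}-h_t)^2$. Then $\Delta(u)\le4H_2^{(N)}\le CN$. Also $\Delta(u)\le C|u|$, because $h$ has bounded variation. The matrix $G=T_fD-DT_f$ has entries $f[s-t](h_t-h_s)$, so (2) gives
$$\|G\|_F^2=\sum_uf[u]^2\Delta(u)\le C\sum_{u\ne0}\frac{\min(|u|,N)}{u^2}\le C\log N.$$

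The $u$th Fourier coefficient of $EI_N$ is
$$f[u]\sum_th_th_{t+u}/H_2^{(N)}=f[u]\{1-\Delta(u)/(2H_2^{(N)})\}.$$
Parseval's identity and $\Delta(u)\le4H_2^{(N)}$ now give $\|EI_N-f\|_2^2\le2\pi\|G\|_F^2/H_2^{(N)}$. This is the first claim.

For the second, write
$$H_2^{(N)}T_fA=DT_{fg^e}D+GT_{g^e}D.$$
By Cauchy–Schwarz, $\sum_th_t^2h_{t+u}^2\le H_4^{(N)}$. Therefore
$$\|DT_{fg^e}D\|_F^2=\sum_u|(fg^e)[u]|^2\sum_th_t^2h_{t+u}^2\le\frac{H_4^{(N)}}{2\pi}\|fg^e\|_2^2 .$$
The other term satisfies
$$\|GT_{g^e}D\|_F\le\|G\|_F\|g\|_\infty\|h\|_\infty\le C(2^j\log N)^{1/2}=o(N^{1/2}).$$
As $(2\pi H_4^{(N)})^{1/2}/H_2^{(N)}\sim c_N$ and $\|fg^e\|_2\le C$, we obtain $\|2\pi T_fA\|_F\le c_N\{\|fg^e\|_2+o(1)\}$. Insert this in (8), and use the identity
$$2\|fg^e\|_2^2=\|fg\|_2^2+\int f(\omega)^2g(\omega)g(-\omega)\,d\omega,$$
which holds because $f$ is even. □

### A.2 The combined error of coefficient and threshold

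Define
$$\bar f_{j,k}=\int\kappa_{j,k}f,\qquad\lambda_{j,k}=\tau_N\bar f_{j,k},\qquad W_{j,k}=|\widetilde\alpha_{j,k}-\alpha_{j,k}|+|\widehat\lambda_{j,k}-\lambda_{j,k}|.$$
The $\lambda_{j,k}$ are the deterministic thresholds of FNvS. They satisfy $\mu\tau_N\le\lambda_{j,k}\le C\tau_N$.

**Lemma A.4** *For all $(j,k)\in\mathcal J_N$, we have $\|W_{j,k}\|_{(n)}\le C\tau_N$. For all but at most $C\log^2N$ of these indices,*
$$\|W_{j,k}\|_{(n)}\le(e^{-1/2}+o(1))\lambda_{j,k}.\tag{9}$$

**Proof.** Apply Lemma A.2 to $2^{-j/2}\kappa_{j,k}$, and Lemma A.3 to the bias. This gives
$$\|Q(\kappa_{j,k})-\bar f_{j,k}\|_{(n)}\le C2^{j/2}\tau_N+\|\kappa_{j,k}\|_2\|EI_N-f\|_2\le C2^{j/2}\tau_N=o(1).$$
Thus $\|\widehat\lambda_{j,k}-\lambda_{j,k}\|_{(n)}=o(\tau_N)$. Writing $b_{j,k}=E\widetilde\alpha_{j,k}-\alpha_{j,k}$ and applying Lemma A.2 to $\psi_{j,k}$, we get
$$\|W_{j,k}\|_{(n)}\le(e^{-1/2}+o(1))\,\tau_N\max\{\sigma(\psi_{j,k}),\mu\}+|b_{j,k}|+o(\tau_N).\tag{10}$$
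The first assertion follows, since $|b_{j,k}|\le\|EI_N-f\|_2\le C\tau_N$.

For the second, we collect all obstacles to (9) in one quantity. Put $d_{j,k}=\|(f-\bar f_{j,k})\psi_{j,k}\|_2$ and
$$\eta_{j,k}=d_{j,k}^2+\int|\psi_{j,k}(\omega)\psi_{j,k}(-\omega)|\,d\omega+2^{-j}+Nb_{j,k}^2 .$$
Suppose that $\eta_{j,k}\le1/\log N$. Then $b_{j,k}=o(\tau_N)$ and $\|f\psi_{j,k}\|_2\le\bar f_{j,k}+d_{j,k}=\bar f_{j,k}+o(1)$. Lemma A.3 gives $\sigma(\psi_{j,k})\le\bar f_{j,k}+o(1)$. As $\bar f_{j,k}\ge\mu$, (10) implies (9). To bound the number of remaining indices, it therefore suffices to prove
$$\sum_{(j,k)\in\mathcal J_N}\eta_{j,k}\le C\log N.\tag{11}$$

By Bessel's inequality, $\sum Nb_{j,k}^2\le N\|EI_N-f\|_2^2\le C\log N$. There are $O(\log N)$ levels, so it remains to show that each of the other three terms has a bounded sum over $k$. This is clear for $2^{-j}$.

Every point of the circle is at distance at least $|x-y|/2$ from $x$ or from $y$, and $\sum_ke_{j,k}\le C$. Hence
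$$\sum_ke_{j,k}(x)e_{j,k}(y)\le C(1+2^j|x-y|)^{-3}.\tag{12}$$
By (3) and (12), the second term sums to at most $C2^j\int(1+2^j|2\omega|)^{-3}d\omega\le C$.

For the first term, (2) and Parseval give
$$\|f(\cdot+v)-f\|_2^2\le C\sum_{u\ne0}\min(v^2,u^{-2})\le C|v|.$$
Jensen's inequality, followed by (3) and (12), yields
$$\sum_kd_{j,k}^2\le\iint\sum_k\psi_{j,k}(x)^2\kappa_{j,k}(y)\{f(x)-f(y)\}^2\,dx\,dy\le C4^j\int\frac{|v|\,dv}{(1+2^j|v|)^3}\le C.$$
This proves (11). □

### A.3 Proof of Theorem 3.2

The randomness of the thresholds is handled by the following deterministic inequality.

**Lemma A.5** *Let $y,\alpha\in\mathbb R$, $\widehat\lambda\ge0$, $\lambda>0$ and $0<\varepsilon<1$. Put $W=|y-\alpha|+|\widehat\lambda-\lambda|$. Then $|\rho(y,\widehat\lambda)-\alpha|\le\lambda+W$, and*
$$|\rho(y,\widehat\lambda)-\alpha|^2\le\frac4{\varepsilon^2}\min(\alpha^2,\lambda^2)+4\lambda^2\Big(\frac W{(1-\varepsilon)\lambda}\Big)^n.$$

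**Proof.** By (1), the error is at most $|y-\alpha|+\widehat\lambda\le\lambda+W$. Put $x=W/\{(1-\varepsilon)\lambda\}$ and consider three cases.

- If $x>1$, the error is at most $2\lambda x$, and $x^2\le x^n$.
- If $x\le1$ and $|\alpha|\ge\varepsilon\lambda$, the error is at most $2\lambda\le(2/\varepsilon)\min(|\alpha|,\lambda)$.
- If $x\le1$ and $|\alpha|<\varepsilon\lambda$, then
$$|y|\le|\alpha|+W-|\widehat\lambda-\lambda|<\lambda-|\widehat\lambda-\lambda|\le\widehat\lambda.$$
The estimate is then zero, and the error equals $|\alpha|=\min(|\alpha|,\lambda)$. □

Take $\varepsilon=\zeta/5$, and write $r_{j,k}=E\{\rho(\widetilde\alpha_{j,k},\widehat\lambda_{j,k})-\alpha_{j,k}\}^2$. By Parseval's identity,
$$E\|\widetilde f-f\|_2^2=E(\widetilde\alpha_0-\alpha_0)^2+\sum_{(j,k)\in\mathcal J_N}r_{j,k}+\sum_{(j,k)\notin\mathcal J_N}\alpha_{j,k}^2 .$$
The first term is at most $C\tau_N^2$, by Lemmas A.1 and A.3. The first assertions of Lemmas A.4 and A.5 give $r_{j,k}\le C\tau_N^2$ for every index. The exceptional indices of Lemma A.4 therefore contribute at most $C\tau_N^2\log^2N$.

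For the other indices we use (9). Since $(1-\varepsilon)^{-1}<e^{2\varepsilon}$, for large $N$ we have
$$E\Big(\frac{W_{j,k}}{(1-\varepsilon)\lambda_{j,k}}\Big)^n\le e^{-n(1/2-2\varepsilon)}\le(\#\mathcal J_N)^{4\varepsilon-1}.$$
Lemma A.5 and $\lambda_{j,k}\le C\tau_N$ now give
$$r_{j,k}\le C\min(\alpha_{j,k}^2,\tau_N^2)+C\tau_N^2(\#\mathcal J_N)^{4\varepsilon-1}.$$
Sum over the indices. All the remainders together are at most $C\tau_N^2(\log^2N+N^{4\varepsilon})\le CN^{\zeta-1}$. □

### A.4 Proof of Theorem 3.1

We quote two standard properties of Besov spaces (Meyer, 1992; Giné and Nickl, 2016, Section 4.3). On the circle, for $m,p\ge1$, there are continuous embeddings $B^m_{p,q}\subset B^m_{1,\infty}\subset B^1_{1,\infty}$. The wavelet description of $B^m_{1,\infty}$ and the description of $B^1_{1,\infty}$ by second differences then give, uniformly over $f\in B^m_{p,q}(R)$,
$$\sum_k|\alpha_{j,k}|\le C2^{-j(m-1/2)},\qquad\|f(\cdot+v)-2f+f(\cdot-v)\|_1\le C|v|.\tag{13}$$

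For $v=\pi/u$, the $u$th Fourier coefficient of the second difference is $-4f[u]$. Thus (2) holds with the same $L$ throughout the ball. We apply Theorem 3.2 with $\zeta=1/(2m+1)$, so that $N^{\zeta-1}=N^{-2m/(2m+1)}$.

Since $\min(\alpha^2,\tau_N^2)\le\tau_N|\alpha|$, (13) gives
$$\sum_{j,k}\min(\alpha_{j,k}^2,\tau_N^2)\le\sum_{j\ge0}\min\big\{2^j\tau_N^2,\ C\tau_N2^{-j(m-1/2)}\big\}\le C\tau_N^{4m/(2m+1)}.$$
The last step splits the sum into two geometric series at $2^j=\tau_N^{-2/(2m+1)}$. The result is of order $(\log N/N)^{2m/(2m+1)}$. This already proves the final assertion of the theorem.

It remains to bound the omitted coefficients when $\delta\le1/3$. By (13),
$$\sum_{(j,k)\notin\mathcal J_N}\alpha_{j,k}^2\le C\sum_{2^j>C_0N^{1-\delta}}2^{-j(2m-1)}\le CN^{-2(2m-1)/3}\le CN^{-2m/(2m+1)},$$
because $4m^2-1\ge3m$ for $m\ge1$. □

## References

R. Bentkus and R. Rudzkis. On exponential estimates of the distribution of random variables. *Litovskii Matematicheskii Sbornik*, 20:15–30, 1980.

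J. Bigot, R. Biscay Lirio, J.-M. Loubes and L. Muñiz Alvarez. Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026, 2009.

D. R. Brillinger. *Time Series: Data Analysis and Theory.* McGraw-Hill, New York, 1981.

F. Comte. Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, 7:267–298, 2001.

R. Dahlhaus. Spectral analysis with tapered data. *Journal of Time Series Analysis*, 4:163–175, 1983.

B. Delyon and A. Juditsky. On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, 3:215–228, 1996.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

H. Döring, S. Jansen and K. Schubert. The method of cumulants for the normal approximation. *Probability Surveys*, 19:185–270, 2022.

V. Féray. Weighted dependency graphs. *Electronic Journal of Probability*, 23, 2018.

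P. Fryzlewicz. Data-driven wavelet-Fisz methodology for nonparametric function estimation. *Electronic Journal of Statistics*, 2:863–896, 2008.

P. Fryzlewicz, G. P. Nason and R. von Sachs. A wavelet-Fisz approach to spectrum estimation. *Journal of Time Series Analysis*, 29:868–880, 2008. Numbering follows Technical Report 08-05, Statistics Group, University of Bristol.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016.

V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and its Applications*, 4:319–329, 1959.

Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

M. H. Neumann. Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *Journal of Time Series Analysis*, 17:601–633, 1996.

P. Reynaud-Bouret and V. Rivoirard. Near optimal thresholding estimation of a Poisson intensity on the real line. *Electronic Journal of Statistics*, 4:172–238, 2010.

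R. Rudzkis. Large deviations for estimates of spectrum of stationary series. *Lithuanian Mathematical Journal*, 18:214–226, 1978.

R. Rudzkis, L. Saulis and V. Statulevičius. A general lemma on probabilities of large deviations. *Lithuanian Mathematical Journal*, 18:226–238, 1978.
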